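\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}
\newtheorem{appxcor}[appxthm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Cx}{\mathsf C}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\id}{\mathfrak I}
\newcommand{\bK}{\mathbf K}
\DeclareMathOperator{\tr}{tr}

\title{Multilevel Kernel PCA Using Random Features:\\ The Optimal Number of Feature Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
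\begin{document}
\maketitle

\begin{abstract}
Random features reduce kernel principal component analysis (KPCA) to linear PCA of an $n\times m$ matrix, which holds the values of $m$ features at $n$ data points. Existing theory says how large $n$ and $m$ should be. We ask how many entries of this matrix have to be computed at all. For the $L^2(\Pb)$ reconstruction error of Sriperumbudur and Sterge, we determine the minimax number of adaptively chosen entries, up to logarithmic factors, for every growth profile of the effective dimension. If the eigenvalues decay as $i^{-\alpha}$, then matching the error of population KPCA with $\ell$ components takes $\ell^{2\alpha-1}+\ell^2$ entries, whereas every method that fills in the matrix needs at least order $\ell^{3\alpha-1}$. For $\alpha\ge3/2$, all $\ell$ components therefore cost about as much as a Monte Carlo estimate of a single kernel value to the same accuracy. The features are only assumed to be bounded. The upper bound is attained by a multilevel estimator that learns its own hierarchy of approximations from small submatrices. The lower bound rests on a van Trees argument for estimators that depend on entries they have never read.
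\end{abstract}

\section{Introduction}
Kernel PCA \citep{SSM98} summarizes a random element $X\sim\Pb$ of a space $\mathcal X$ by the numbers $\phi_1(X),\dots,\phi_\ell(X)$. Here $(\lambda_i,\phi_i)$ are the leading eigenpairs of the covariance operator $\Sigma$ of $k(\cdot,X)$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$. Suppose that
\begin{equation}\label{eq:kernel}
k(x,y)=\int_\Theta\vp(x,\theta)\vp(y,\theta)\,d\Lambda(\theta)
\end{equation}
for a probability measure $\Lambda$. The random feature method of \citet{RR08} then draws $X_1,\dots,X_n$ from $\Pb$ and $\theta_1,\dots,\theta_m$ from $\Lambda$, and works with the matrix
\begin{equation}\label{eq:matrix}
\big[\vp(X_i,\theta_j)\big]_{i\le n,\,j\le m}.
\end{equation}
Linear PCA of its rows is known as RF-EKPCA.

The components found in this way need not lie in $\mathcal H$. \citet{SS22a} therefore measured their quality in $L^2(\Pb)$, through the \emph{Reconstruct and Embed} (R-E) error recalled in Section~\ref{sec:pop}. Its smallest possible value is $R_{\Sigma,\ell}=\sum_{i>\ell}\lambda_i^2$, attained by population KPCA. If $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, then $R_{\Sigma,\ell}\asymp\ell^{1-2\alpha}$, and they proved that RF-EKPCA reaches this order when $n\ge m\gtrsim\ell^{2\alpha-1}$.

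This accounting takes for granted that \eqref{eq:matrix} is filled in. But the eigenvalue decay that makes PCA worthwhile also makes the matrix very redundant, and that suggests a different question.
\begin{quote}
\emph{How many entries of \eqref{eq:matrix} must be evaluated to obtain components whose R-E error matches that of population KPCA?}
\end{quote}
It is not clear in advance that the redundancy can be used. We assume no smoothness and no incoherence, so the important rows and columns may be rare, and the usual way to recognize an important row is to read it. We show that the answer under polynomial decay is nevertheless $\ell^{2\alpha-1}+\ell^2$, up to logarithmic factors. The first term is what plain Monte Carlo spends on \emph{one} integral \eqref{eq:kernel} to reach mean squared error $\ell^{1-2\alpha}$. The second is the size of one $\ell\times\ell$ matrix.

\subsection{Contributions}
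\emph{(i)} In Section~\ref{sec:ml} we construct a multilevel version of KPCA, called ML-KPCA. Suppose that the effective dimension of $\Sigma$ at scale $s$ is of order at most $d(s)$. Theorem~\ref{thm:upper} shows that ML-KPCA has error at most $(1+\eta)R_{\Sigma,\ell}+\ve$, for all $\ell$ at once, after reading
\[
\Cx(\ve)=\frac1\ve\max\big\{s^2d(s)^3:\ 0<s\le1,\ s^2d(s)\ge\ve\big\}
\]
entries, up to a factor polynomial in $\log(1/\ve)$ and $1/\eta$.\vspace{1mm}

\noindent\emph{(ii)} In Section~\ref{sec:lower} we prove that order $\Cx(\ve)$ entries are necessary, for every profile $d$ (Theorem~\ref{thm:lower}). This holds for adaptive algorithms that may draw any number of data points and features free of charge, and whose output may contain features that they never evaluated.\vspace{1mm}

\noindent\emph{(iii)} Corollaries~\ref{cor:poly} and~\ref{cor:exp} specialize these results to polynomial and exponential decay. In the polynomial case the complexity has a phase transition at $\alpha=3/2$. We also show that every method which evaluates all of \eqref{eq:matrix} needs $nm\gtrsim\ell^{3\alpha-1}$. So ML-KPCA beats every such method, however it is tuned or analyzed, by a power of $\ell$.

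\subsection{Related work}
The closest work is \citet{SS22a}, from which we take the setting and the error criterion. Under other criteria, random feature KPCA was studied by \citet{LP14}, \citet{XLS15}, \citet{GPP16} and \citet{UMMA18}. These methods save time or memory in the linear algebra, but they evaluate all the features in use at every data point. We are not aware of earlier matching bounds on the number of feature evaluations in KPCA.

Nystr\"om KPCA was analyzed in the $L^2(\Pb)$ error by \citet{SS22b}, and positive semidefinite matrices can be approximated from few entries \citep{MM17,MW17,BCW20}. These results count exact values of $k$. If kernel values are computed from the features, then using a data point means reading its whole row, and the bound $\ell^{3\alpha-1}$ applies. Sampling both rows and columns goes back to \citet{FKV04}, who assume access to length-squared sampling. Eigenvectors of matrices with bounded entries are approximated from sampled columns by \citet{BMR26}, and PCA of partially observed vectors in a fixed finite dimension is treated by \citet{GRES16}.

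Our algorithm builds on two known ideas. The first is sampling by ridge leverage scores \citep{AM15,Bach17}, with the scores computed recursively \citep{CMM17,MM17}, in particular along a decreasing sequence of ridge parameters \citep{RCCR18}. Those recursions use whole rows or exact inner products. Ours estimates row and column scores together from small submatrices, which is made possible by a pointwise bound on ridge residuals (Lemma~\ref{lem:point}). The second idea is multilevel Monte Carlo \citep{Hei98,Gil08}. It has been applied to covariance estimation \citep{HHKS21,Dol23} and combined with low-rank control variates \citep{FDKI17}, in settings where a hierarchy of discretizations is given. Here none is given. Our lower bound starts from the integration by parts behind the van Trees inequality \citep{GL95}.

\section{Definitions \& Notation}
We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. The symbol $\|\cdot\|$ denotes the norm of a vector in a Hilbert space or the operator norm. For operators, $\|\cdot\|_p$ is the Schatten $p$-norm, so $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The operator $a\otimes b$ maps $x$ to $\langle b,x\rangle a$. The eigenvalues of a positive compact operator $B$ are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, padded with zeros. A scalar added to or compared with an operator stands for that multiple of the identity, and $B\approx_\gamma B'$ means $(1-\gamma)B'\preceq B\preceq(1+\gamma)B'$. For $f\in L^2(\Pb)$ we put $\bar f=f-\int f\,d\Pb$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters of the statement, but not on $\ell$.

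\section{Variants of Kernel PCA: Population, Budgeted and Multilevel}
By a \emph{problem} we mean a triple $(\Pb,\Lambda,\vp)$ that satisfies the following assumption.
\begin{itemize}
\item[$(A_1)$] $(\mathcal X,\Pb)$ and $(\Theta,\Lambda)$ are standard Borel probability spaces, $\vp:\mathcal X\times\Theta\to[-1,1]$ is measurable, and $k$ is given by \eqref{eq:kernel}.
\end{itemize}
Any other uniform bound on $\vp$ reduces to this one by scaling. No eigenvalue gap is needed.

\subsection{Population kernel PCA and the R-E error}\label{sec:pop}
Let $\id:\mathcal H\to L^2(\Pb)$, $f\mapsto\bar f$. Then $\Sigma=\id^*\id$ and $\id\id^*=\int\overline{\vp(\cdot,\theta)}\otimes\overline{\vp(\cdot,\theta)}\,d\Lambda(\theta)$, and both have the eigenvalues $\lambda_i=\lambda_i(\Sigma)$. With $k_X=k(\cdot,X)-\E k(\cdot,X)$, the R-E error of $\psi_1,\dots,\psi_\ell\in\mathcal H$ is $\E\|\id k_X-\sum_{i\le\ell}\langle k_X,\psi_i\rangle_{\mathcal H}\,\id\psi_i\|^2_{L^2(\Pb)}$. Since $\langle k_X,\psi_i\rangle_{\mathcal H}=\bar\psi_i(X)$, it equals
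\begin{equation}\label{eq:loss}
\cR(\psi_1,\dots,\psi_\ell)=\Big\|\id\id^*-\sum_{i\le\ell}\bar\psi_i\otimes\bar\psi_i\Big\|_2^2 .
\end{equation}
This formula makes sense for all $\psi_i\in L^2(\Pb)$, and we take it as the definition. Its minimum is $R_{\Sigma,\ell}=\sum_{i>\ell}\lambda_i^2$. The error that \citet{SS22a} report for RF-EKPCA is \eqref{eq:loss} plus a nonnegative term due to empirical centering.

A \emph{profile} is a nonincreasing function $d:(0,1]\to[1,\infty)$ such that $d(1)=1$ and $s\,d(s)$ is nondecreasing. The effective dimension $\cN_\Sigma(s)=\tr(\Sigma(\Sigma+s)^{-1})$ always has these two monotonicity properties. For $Q\ge2$, let $\mathcal F(d,Q)$ be the class of problems that satisfy
\begin{itemize}
\item[$(A_2)$] $\cN_\Sigma(s)\le Q\,d(s)$ for all $s\in(0,1]$.
\end{itemize}
Profiles are continuous, so for $\ve\in(0,1]$ there is a unique $t_\ve$ with $t_\ve^2d(t_\ve)=\ve$. Define
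\[
\Cx(\ve)=\ve^{-1}\max_{t_\ve\le s\le1}s^2d(s)^3 .
\]
For $a\ge1$ we have $t_{\ve/a}\ge t_\ve/a$. As $s^2d(s)^3=(s\,d(s))^3/s$, it follows that
\begin{equation}\label{eq:doubling}
\Cx(\ve/a)\le a^2\,\Cx(\ve).
\end{equation}

\subsection{Kernel PCA with a budget of evaluations}
Let $X_1,\dots,X_n\sim\Pb$ and $\theta_1,\dots,\theta_m\sim\Lambda$ be independent. An \emph{$(n,m,N)$-algorithm} reads at most $N$ entries of \eqref{eq:matrix}. Each entry may be chosen at random and in view of the values seen so far. The algorithm has no other access to the problem. At the end it returns real coefficients $b_{ij}$, which define the components
\[
\wh\psi_i=\sum_{j\le m}b_{ij}\,\vp(\cdot,\theta_j),\qquad i=1,2,\dots
\]
RF-EKPCA is an $(n,m,nm)$-algorithm.

\subsection{Multilevel kernel PCA}\label{sec:ml}
\emph{Rows and columns.} As in the U-statistic form of the covariance, we remove the mean by taking differences. A \emph{row} is a pair $z=(x,x')$ with law $\Pb^2$, and a \emph{column} is a point $\theta$ with law $\Lambda$. Put
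\[
g(z,\theta)=\tfrac12\big(\vp(x,\theta)-\vp(x',\theta)\big)\in[-1,1],\qquad g_\theta=g(\cdot,\theta),\qquad g_z=g(z,\cdot).
\]
One value of $g$ costs two entries of \eqref{eq:matrix}. The letter $w$ stands for a row or a column.

\emph{Samples.} Let $p$ be a function with values in $(0,1]$, and let $M\ge1$. To draw a \emph{$(p,M)$-sample} $S$ of rows or of columns, take $\lceil M\rceil$ fresh independent candidates $w$, each with an independent uniform mark $u\in[0,1]$. Keep those with $u\le p(w)$, and give them the weights $\omega_w=1/(\lceil M\rceil p(w))$. We write $\wh\E_Sf=\sum_{w\in S}\omega_wf(w)$, which is unbiased for the integral of $f$, and $\|f\|_S^2=\wh\E_Sf^2$.

\emph{Ridge fits.} For a column sample $J$, define $\Phi_J:\R^J\to L^2(\Pb^2)$ by $\Phi_J\beta=\sum_{\theta\in J}\sqrt{\omega_\theta}\,\beta_\theta\,g_\theta$. For a row sample $I$ and $s>0$, let
\begin{equation}\label{eq:ridge}
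\wh\delta_{I,J,s}(\theta)=\min_{\beta\in\R^J}\big\{\|g_\theta-\Phi_J\beta\|_I^2+s\|\beta\|^2\big\},
\end{equation}
and let $\beta_{I,J,s}(\theta)$ be the minimizer. Once $g$ has been read on $I\times J$, both cost $|I|$ further values of $g$. For a row $z$, we define $\wh\delta_{I,J,s}(z)$ by exchanging the roles of rows and columns.

\emph{Parameters.} The inputs are a profile $d$, an integer $L\ge1$, a number $\gamma\in(0,\frac1{10}]$ and a budget $N$. Let $K=C_0(L/\gamma)^4$, where $C_0$ is a large absolute constant. Put $t=2^{-L}$ and $\ve_L=t^2d(t)$, and for $0\le j\le L$ put
\[
s_j=2^{-j},\qquad\rho_j=s_jd(s_j),\qquad\Gamma_j=\max_{0\le i\le j}s_id(s_i)^2,\qquad n_j=\frac{\Gamma_j}{\rho_j^2},\qquad m_j=\frac{\rho_j}{\ve_L}.
\]
The definition of a profile gives $\rho_0=1$, $\rho_{j-1}/2\le\rho_j\le\rho_{j-1}$, and
\begin{equation}\label{eq:params}
\rho_j\ge t,\qquad1/s_j\le n_j\le1/\ve_L,\qquad1/t\le m_j\le1/\ve_L,\qquad t^2\le\ve_L\le t.
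\end{equation}

\medskip\noindent\textbf{Stage 1 (sampling probabilities).} Let $p_0\equiv1$. For $j=1,\dots,L-1$, draw $(p_{j-1},Kn_j)$-samples $I'_j$ of rows and $J'_j$ of columns. Define, on rows and on columns,
\begin{equation}\label{eq:update}
p_j=p_{j-1}\wedge\max\Big\{\frac{\rho_j}{\rho_{j-1}}\,p_{j-1},\ 2\,\wh\delta_{I'_j,J'_j,s_j}\Big\}.
\end{equation}
These functions are evaluated only on demand. To test whether $u\le p_j(w)$, we compute $p_1(w)\ge p_2(w)\ge\cdots$ in turn and stop as soon as one of them is below $u$.

\medskip\noindent\textbf{Stage 2 (a hierarchy of approximations).} Draw a $(p_{L-1},Kn_L)$-sample $J$ of columns and, for each $j\in[L]$, a $(p_{j-1},Kn_j)$-sample $I_j$ of rows. Put $\Phi=\Phi_J$, $\beta_0\equiv0$ and $\beta_j=\beta_{I_j,J,s_j}$. Let $\wh G$ be the symmetric matrix with $\beta^\top\wh G\beta=\|\Phi\beta\|^2_{I_L}$.

\medskip\noindent\textbf{Stage 3 (multilevel estimate).} For each $j\in[L]$, draw a $(p_{j-1},Km_j)$-sample $S_j$ of columns. Form
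\[
\wh W=\sum_{j=1}^L\wh\E_{S_j}\big[\beta_j\otimes\beta_j-\beta_{j-1}\otimes\beta_{j-1}\big]+t(\wh G+t)^{-1}.
\]
Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $\wh W^{1/2}\wh G\wh W^{1/2}$, ordered by decreasing eigenvalue. Return
\begin{equation}\label{eq:output}
\wh\psi_i=\sum_{j=1}^L\sum_{\theta\in S_j}\omega_\theta\,\big\langle\beta_j(\theta)-\beta_{j-1}(\theta),\,\wh W^{-1/2}v_i\big\rangle\,\vp(\cdot,\theta)
\end{equation}
for $i\le|J|$, and $\wh\psi_i=0$ for $i>|J|$. If the budget runs out, or if $\wh W\succeq1/K$ fails, return zeros instead.

\medskip
Stage 2 provides approximations $\Phi\beta_j(\theta)$ of $g_\theta$ that become better and more expensive as $j$ grows. Stage 3 uses the cheap ones for many features and the expensive ones for few. Two details matter. The factor $\vp(\cdot,\theta)$ in \eqref{eq:output} is kept as a function, so it is exact and costs no evaluations. Also, $\wh W$ and \eqref{eq:output} share their samples. Their errors then cancel to first order, except for a term that is quadratic in the residuals $g_\theta-\Phi\beta_j(\theta)$; see \eqref{eq:identity}.

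\section{Evaluation Cost vs.\ Statistical Accuracy}
\subsection{Upper bound}
The following result is proved in Section~\ref{sec:pf-upper}.
\begin{theorem}\label{thm:upper}
Let $d$ be a profile, $Q\ge2$ and $\ve,\eta\in(0,1]$. Put $\Xi=(Q\eta^{-1}\log(e/\ve))^{C}$ for a suitable absolute constant $C$. With inputs that depend only on $(d,Q,\ve,\eta)$, ML-KPCA is an $(n,m,N)$-algorithm with
\[
n\vee m\le\Xi/\ve,\qquad N\le\Xi\,\Cx(\ve),
\]
and on every problem in $\mathcal F(d,Q)$ it satisfies
\[
\E\sup_{\ell\ge1}\Big[\cR(\wh\psi_1,\dots,\wh\psi_\ell)-(1+\eta)R_{\Sigma,\ell}\Big]\le\ve .
\]
If the eigendecomposition of a $q\times q$ matrix is counted as $O(q^3)$ operations, the algorithm uses at most $\Xi\,\Cx(\ve)^{3/2}$ arithmetic operations.
\end{theorem}

\begin{remark}
The theorem also controls the \emph{Embed and Reconstruct} error of \citet{SS22a}. Let $P$ be the orthogonal projection onto the span of the first $\ell$ centered components. That error, for an orthonormal basis of the span, is $\|(1-P)\id\id^*\|_2^2$. This is at most \eqref{eq:loss}, because $1-P$ annihilates the sum subtracted there.
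\end{remark}

\subsection{Lower bound}\label{sec:lower}
The hard problems have $r$ eigenvalues of comparable size. The next result is proved in Section~\ref{sec:pf-flat}.
\begin{proposition}\label{pro:flat}
There is an absolute constant $c_1\in(0,1)$ with the following property. For every integer $r\ge2$ and every $\rho\in(0,1]$ there is a family $\mathcal G(r,\rho)$ of problems, each with $\operatorname{rank}\Sigma\le r$, $\tr\Sigma\le\rho$ and $\lambda_1\le2\rho/r$, such that every $(n,m,N)$-algorithm and every $\ell\ge1$ satisfy:\vspace{1mm}

\noindent(i) $\displaystyle\sup_{\mathcal G(r,\rho)}\E\,\cR(\wh\psi_1,\dots,\wh\psi_\ell)\ge\frac{c_1\rho^2}{r+\ell+(m\wedge\frac Nr)}$;\vspace{1mm}

\noindent(ii) if $r\ge4$ and $n\le r/(4\rho)$, the same supremum is at least $c_1\rho^2/(r+\ell)$.
\end{proposition}
Choosing the most expensive scale shows that Theorem~\ref{thm:upper} is optimal up to the factor $\Xi$. The proof is in Section~\ref{sec:pf-lower}.
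\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every profile $d$ and every $0<\ve\le c$, the following holds for some $\ell$. If an $(n,m,N)$-algorithm satisfies $\E\,\cR(\wh\psi_1,\dots,\wh\psi_\ell)\le aR_{\Sigma,\ell}+\ve$ on all of $\mathcal F(d,2)$, for some $a<\infty$, then $N\ge c\,\Cx(\ve)$.
\end{theorem}

\subsection{Rates under polynomial decay}
Under polynomial decay the lower bound applies even to algorithms that only aim at the right rate. The following corollary is proved in Section~\ref{sec:pf-poly}; exponential decay is treated in Appendix~\ref{app:exp}.
\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:poly}
Let $\alpha>1$ and $0<\underline A\le\overline A$, and let $\mathcal P$ be the class of problems with $\underline A\,i^{-\alpha}\le\lambda_i\le\overline A\,i^{-\alpha}$ for all $i$. The following hold as $\ell\to\infty$.\vspace{1mm}

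\noindent(i) ML-KPCA attains $\E\,\cR(\wh\psi_1,\dots,\wh\psi_\ell)\le(1+o(1))R_{\Sigma,\ell}$, uniformly on $\mathcal P$, with
\[
N\lesssim\big(\ell^{2\alpha-1}+\ell^2\big)\log^C\ell\qquad\text{and}\qquad n\vee m\lesssim\ell^{2\alpha-1}\log^C\ell .
\]
(ii) Suppose that $\underline A$ is small enough in terms of $\alpha$ and $\overline A$, and fix $a>0$. Every $(n,m,N)$-algorithm with $\E\,\cR(\wh\psi_1,\dots,\wh\psi_\ell)\le a\,\ell^{1-2\alpha}$ on all of $\mathcal P$ has
\[
N\gtrsim\ell^{2\alpha-1}+\ell^2,\qquad m\gtrsim\ell^{2\alpha-1},\qquad n\gtrsim\ell^\alpha .
\]
In particular, an algorithm that reads the whole matrix makes $nm\gtrsim\ell^{3\alpha-1}$ evaluations.
\end{corollary}

\begin{remark}
(i) Up to logarithms, ML-KPCA needs no more data points or features than \citet{SS22a} prescribe for RF-EKPCA. For $\alpha\ge3/2$, the number of entries it reads is nearly linear in the side length $\ell^{2\alpha-1}$ of that matrix.\vspace{1mm}

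\noindent(ii) The saving over every method that reads the whole matrix is at least $\ell^{\alpha\wedge(3\alpha-3)}$, up to logarithms. For $\alpha=2$, ML-KPCA reads about $\ell^3$ entries, no full matrix with $o(\ell^5)$ entries suffices, and the prescription $n=m=\ell^{2\alpha-1}$ has $\ell^6$.\vspace{1mm}

\noindent(iii) There is also a saving in arithmetic. ML-KPCA uses at most $\ell^{3\alpha-3/2}+\ell^3$ operations up to logarithms. By Corollary~\ref{cor:poly}(ii), the usual operation count $m^2n$ of RF-EKPCA is at least of order $\ell^{5\alpha-2}$.
\end{remark}

\section{Discussion}
We have identified $\Cx(\ve)$ as the number of feature evaluations that KPCA requires for excess R-E error $\ve$. Many features and many data points are needed, but for different reasons. Many features are needed to average out the noise in the leading components, and each of them only has to be examined coarsely. Many data points are needed to find the rare regions that may carry the trailing components, and most of them can be discarded after a short test. Evaluating every feature at every point multiplies two costs that need not be multiplied.

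The results have limits, which point to further questions. (i) The two bounds differ by a power of a logarithm that we have not tried to reduce. ML-KPCA also takes the profile as an input, and we make no claim about its practical constants. (ii) The lower bound concerns methods that, like RF-EKPCA, see the problem only through \eqref{eq:matrix} and return linear combinations of the sampled features. It does not cover methods that use a closed form for $k$ or choose the $\theta_j$ by a quadrature rule. (iii) Evaluating \eqref{eq:output} at a new point takes up to $m$ features, as it does for RF-EKPCA. We do not know the complexity when this number is constrained as well, or for the weighted Schatten errors of \citet{SS22a}.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
\underline{\emph{Preliminaries.}} Let $A:L^2(\Lambda)\to L^2(\Pb^2)$ be given by $(Av)(z)=\langle g_z,v\rangle$, and let $T=AA^*=\int g_\theta\otimes g_\theta\,d\Lambda$. For $f\in L^2(\Pb)$ put $f^\flat(x,x')=\frac12(f(x)-f(x'))$. Then $\langle f^\flat,h^\flat\rangle=\frac12\langle\bar f,\bar h\rangle$. Hence $\lambda_i(T)=\lambda_i/2$, $\tr(T(T+s)^{-1})\le Qd(s)$, and
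\begin{equation}\label{eq:flat}
\cR(\psi_1,\dots,\psi_\ell)=4\Big\|T-\sum_{i\le\ell}\psi_i^\flat\otimes\psi_i^\flat\Big\|_2^2 .
\end{equation}
Define the rescaled ridge leverage scores
\[
\delta_j(\theta)=s_j\langle g_\theta,(AA^*+s_j)^{-1}g_\theta\rangle,\qquad\delta_j(z)=s_j\langle g_z,(A^*A+s_j)^{-1}g_z\rangle .
\]
They lie in $[0,1]$, are nonincreasing in $j$, and have mean at most $Q\rho_j$. Put $\pi_0\equiv1$ and $\pi_j=\delta_j\vee(\rho_j\pi_{j-1}/\rho_{j-1})$. Then $\pi_j/\rho_j=1\vee\max_{1\le i\le j}\delta_i/\rho_i$. Consequently, on rows and on columns,
\begin{equation}\label{eq:pi}
\rho_j\le\pi_j\le\pi_{j-1},\qquad\int\pi_j\le2QL\rho_j,\qquad\pi_j/\rho_j\ \text{and}\ n_j\pi_j\ \text{are nondecreasing in }j .
\end{equation}

We write $a\lessapprox b$ for $a\le(QL/\gamma)^Cb$. A quantity is \emph{negligible} if it is at most $(K/t)^C\exp(-c\gamma^2K/L^2)$, where $c$ and $C$ do not depend on $C_0$. An event is negligible if its probability is. Square roots of negligible quantities are negligible, and so are their products with fixed powers of $K/t$. Since $\gamma^2K/L^2=C_0(L/\gamma)^2$, we can fix $C_0\ge1$ so large that each of the finitely many negligible bounds used below is at most $\gamma t^2/2$. Fubini's theorem and Markov's inequality give the following principle.
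\begin{itemize}
\item[$(\star)$] Suppose that a random property of $w$ fails with negligible probability, uniformly over fixed $w$. Then, outside a negligible event, the set of $w$ where it fails has negligible measure.
\end{itemize}
By \eqref{eq:params}, the total number of candidates is at most $CLK/\ve_L$. In particular $n\vee m\lessapprox1/\ve_L$.

\medskip\noindent\underline{\emph{Step 1: the sampling probabilities.}} Consider an idealized algorithm in which the right side of \eqref{eq:update} is clipped pointwise to $[\pi_j,3\pi_j]$ before it is called $p_j$. It satisfies $\pi_j\le p_j\le3\pi_j$ and $p_j\le p_{j-1}$ everywhere.

The clipping at level $j$ has no effect at a point where $\wh\delta=\wh\delta_{I'_j,J'_j,s_j}$ satisfies $|\wh\delta-\delta_j|\le\pi_j/2$. Indeed, both terms of the maximum in \eqref{eq:update} are then at most $3\pi_j$. Also $p_{j-1}\ge\pi_j$, and the maximum is at least $\pi_j$, because either $\pi_j=\rho_j\pi_{j-1}/\rho_{j-1}$ or $\pi_j=\delta_j\le2\wh\delta$.

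By Lemma~\ref{lem:cross}(ii), applied conditionally on the earlier levels, the clipping at level $j$ affects a fixed $w$ only with negligible probability. The candidates at which $p_j$ may be needed are independent of the samples that define $p_j$. A union bound shows that, outside a negligible event, no such candidate is affected at any level. The real and idealized algorithms, run with the same randomness, then coincide. In Steps 2--5 we analyze the idealized algorithm.

\medskip\noindent\underline{\emph{Step 2: the cost.}} Consider a $(p_{j-1},M)$-sample with $M\in\{Kn_j,Km_j\}$, and let $1\le i\le j$. The number of its candidates with $u\le p_{i-1}(w)$ is conditionally binomial, with mean at most $6QL\rho_{i-1}\lceil M\rceil$. This bound is at least $K$ by \eqref{eq:params}. By Chernoff's inequality, outside a negligible event, all these numbers are $\lessapprox M\rho_i$.

Put $q_i=n_i\rho_i=\Gamma_i/\rho_i$, which is nondecreasing in $i$. Then $|I'_i|,|J'_i|,|I_i|\lessapprox q_i$ and $|J|\lessapprox q_L$. So reading all the blocks $I'_j\times J'_j$ and $I_j\times J$ costs $\lessapprox q_L^2$. Passing from $p_{i-1}(w)$ to $p_i(w)$ costs $\lessapprox q_i$, and is done only if $u\le p_{i-1}(w)$. Computing $\beta_j$ and $\beta_{j-1}$ at a member of $S_j$ costs $\lessapprox q_j$. The sample therefore costs $\lessapprox M\sum_{i\le j}\rho_iq_i\lessapprox M\Gamma_j$ in all.

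Now $\Gamma_j=s_id(s_i)^2$ for some $i\le j$, and $\rho_j\le\rho_i$. Therefore
\[
m_j\Gamma_j\le\frac{s_i^2d(s_i)^3}{\ve_L}\le\Cx(\ve_L),\qquad n_j\Gamma_j=q_j^2=\frac{s_i^2d(s_i)^4}{s_j^2d(s_j)^2}\le\frac{s_i^2d(s_i)^3}{s_j^2d(s_j)}\le\Cx(\ve_L).
\]
So the total number of evaluations is $\lessapprox\Cx(\ve_L)$. We take this bound as the budget $N$.

For the arithmetic, we also let the algorithm return zeros if one of the counts above exceeds its bound. There are $O(L)$ factorizations and products of matrices of size $\lessapprox q_L$. Write $\beta_j(\theta)=U_jy_j(\theta)$, where $y_j(\theta)$ lists the values of $g_\theta$ on $I_j$ and $U_j$ is a precomputed matrix. To form $\wh W$, accumulate the matrices $y_j\otimes y_j$ and apply $U_j$ at the end. To form \eqref{eq:output}, precompute the vectors $U_j^\top\wh W^{-1/2}v_i$. Each task that was charged $q_i$ evaluations above then takes $\lessapprox q_iq_L$ operations. The total is $\lessapprox q_L\Cx(\ve_L)\le\Cx(\ve_L)^{3/2}$.

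\medskip\noindent\underline{\emph{Step 3: the hierarchy and the conditioning of $\wh W$.}} Put $G=\Phi^*\Phi$, and for $0\le j\le L$ put
\[
r_j(\theta)=g_\theta-\Phi\beta_j(\theta),\qquad\xi_j=(s_j^{-1/2}r_j,\ \beta_j)\in L^2(\Pb^2)\oplus\R^J .
\]
Write $\E_\Lambda$ for integration over $\theta$. By Lemma~\ref{lem:cross} and $(\star)$, outside a negligible event,
\begin{gather}
\Phi\Phi^*+t\approx_\gamma T+t,\qquad\wh G+t\approx_\gamma G+t,\label{eq:spec}\\
\|\E_\Lambda\,\xi_j\otimes\xi_j\|\le2,\qquad\|\xi_j(\theta)\|^2\le2\pi_j(\theta)/s_j\qquad(0\le j\le L),\label{eq:xi}
\end{gather}
where the last bound holds for $\theta$ outside a set $\Theta_0$ of negligible measure. (The case $j=0$ is trivial.) We condition on Stages 1 and 2 and assume these properties.

For the purposes of Stage 3, redefine $g_\theta$ and all $\beta_j(\theta)$ to be zero on $\Theta_0$, leaving $\Phi$ and the $p_j$ unchanged. This alters the run only on a negligible event, and \eqref{eq:xi} now holds for every $\theta$. The operator $T'=\E_\Lambda\,g_\theta\otimes g_\theta$ after this change satisfies $\|T-T'\|_2\le\Lambda(\Theta_0)\le t$. By \eqref{eq:spec}, $\Phi\Phi^*\preceq2(T'+t)$.

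Abbreviate $\wh\E_{S_j}$ to $\wh\E_j$, and put
\[
W_1=\sum_{j=1}^L\wh\E_j[\beta_j\otimes\beta_j-\beta_{j-1}\otimes\beta_{j-1}],\qquad D_1=\sum_{j=1}^L\wh\E_j[r_j\otimes\beta_j-r_{j-1}\otimes\beta_{j-1}].
\]
With $V=t(\wh G+t)^{-1}$ we have $\wh W=W_1+V$. The means of $W_1$ and $D_1$ are $W=\E_\Lambda\,\beta_L\otimes\beta_L$ and $\E_\Lambda\,r_L\otimes\beta_L$. By \eqref{eq:xi}, these have operator norms at most $2$ and $2\sqrt t$. Apply Lemma~\ref{lem:sample} to $S_j$ and $\xi_i/\sqrt2$ for $i\in\{j-1,j\}$, with $b=1/s_j$. Since $m_j\ge1/t$, outside a negligible event we get, for all such $i$ and $j$,
\[
\|(\wh\E_j-\E_\Lambda)\,\xi_i\otimes\xi_i\|\le\frac1{200L}\sqrt{t/s_j}.
\]
Taking blocks of these operators and summing over the levels gives
\begin{equation}\label{eq:op}
\|W_1-W\|\le\tfrac1{100},\qquad\|D_1\|\le3\sqrt t .
\end{equation}

Next we bound $W+V$ from below. Given $y\in\R^J$, put $y_0=t(G+t)^{-1}y$ and $h=\Phi(G+t)^{-1}y$, so that $y=y_0+\Phi^*h$. Let $a^2=y^\top Wy$ and
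\[
b^2=\|y_0\|^2+t\|h\|^2=t\,y^\top(G+t)^{-1}y\le2\,y^\top Vy .
\]
We have $\langle g_\theta,h\rangle=\langle\beta_L(\theta),y\rangle+\langle\xi_L(\theta),(\sqrt t\,h,-y_0)\rangle$. So \eqref{eq:xi} gives $\langle h,T'h\rangle\le2a^2+4b^2$, and hence $\|\Phi^*h\|^2\le4a^2+10b^2$. Therefore $\|y\|^2\le8a^2+22b^2\le44\,y^\top(W+V)y$. Together with \eqref{eq:op} and $V\preceq1$, this yields
\begin{equation}\label{eq:W}
\tfrac1{100}\preceq\wh W\preceq4 .
\end{equation}
Let $\mathcal E$ be the event that none of the negligible events of Steps 1--3 occurs. On $\mathcal E$ the algorithm returns \eqref{eq:output}.

\medskip\noindent\underline{\emph{Step 4: the error before truncation.}} We work on $\mathcal E$. Let $\wh Y=\sum_j\wh\E_j[g_\theta\otimes(\beta_j-\beta_{j-1})]$ and $\Psi=\wh Y\wh W^{-1/2}$, so that $\wh\psi_i^\flat=\Psi v_i$. Since $\wh Y=\Phi W_1+D_1$,
\[
\Psi=\Psi_0+F,\qquad\text{where}\quad\Psi_0=\Phi\wh W^{1/2},\quad F=(D_1-\Phi V)\wh W^{-1/2}.
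\]
It follows that $\Psi\Psi^*=\Phi W_1\Phi^*+D_1\Phi^*+\Phi D_1^*-\Phi V\Phi^*+FF^*$. In the first three terms we use
\[
\Phi\beta_j\otimes\Phi\beta_j+r_j\otimes\Phi\beta_j+\Phi\beta_j\otimes r_j=g_\theta\otimes g_\theta-r_j\otimes r_j .
\]
With $\Delta=\sum_j(\wh\E_j-\E_\Lambda)[r_{j-1}\otimes r_{j-1}-r_j\otimes r_j]$ and $r_0=g_\theta$, this gives
\begin{equation}\label{eq:identity}
\Psi\Psi^*-T'=\Delta-\E_\Lambda\,r_L\otimes r_L-\Phi V\Phi^*+FF^* .
\end{equation}
We bound the four terms in turn. For a Hilbert space valued function $f$, the conditional variance of $\wh\E_jf$ is at most $(Km_j)^{-1}\E_\Lambda[\|f\|^2/\pi_{j-1}]$. By \eqref{eq:xi}, $\|r_i\|^2\le2\pi_{j-1}$ and $\|\beta_i\|^2\le2\pi_{j-1}/s_j$ for $i\in\{j-1,j\}$. The samples $S_j$ are conditionally independent. Taking expectations over Stage 3, we obtain
\[
\E\|\Delta\|_2^2\le\sum_j\frac{16\,\E_\Lambda\pi_{j-1}}{Km_j}\lessapprox\ve_L,\qquad
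\E\|D_1\|_2^2\le2\,\E_\Lambda\|r_L\|^2+\sum_j\frac{16\,\E_\Lambda\pi_{j-1}}{Km_js_j}\lessapprox\frac{\ve_L}t,
\]
where we used $\rho_L=\ve_L/t$. The positive operator $\E_\Lambda\,r_L\otimes r_L$ has norm at most $2t$ and trace $\lessapprox\rho_L$. So its squared Hilbert--Schmidt norm is $\lessapprox\ve_L$.

Let $\nu=\tr(G(G+t)^{-1})$. By \eqref{eq:spec}, $\nu\le2\tr(\Phi\Phi^*(T+t)^{-1})$ on $\mathcal E$. As $\Phi\Phi^*$ is unbiased for $T$, we get $\E[t^2\nu\mathbf 1_{\mathcal E}]\le2Q\ve_L$. Since $V\preceq2t(G+t)^{-1}$, the operator $\Phi V\Phi^*$ has norm at most $2t$ and trace at most $2t\nu$. Thus $\|\Phi V\Phi^*\|_2^2\le4t^2\nu$. Since $V^2\preceq V$, we also have $\|\Phi V\|^2\le2t$ and $\|\Phi V\|_2^2\le2t\nu$. With \eqref{eq:op} and \eqref{eq:W},
\[
\|FF^*\|_2^2=\|F\|_4^4\le\|F\|^2\|F\|_2^2\le Ct\big(\|D_1\|_2^2+t\nu\big).
\]
Recall that $\|T-T'\|_2^2\le t^2\le\ve_L$. We have shown that
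\begin{equation}\label{eq:Z}
Z:=\|\Psi\Psi^*-T\|_2^2+\|F\|_4^4+t^2\nu\qquad\text{satisfies}\qquad\E[Z\mathbf 1_{\mathcal E}]\lessapprox\ve_L .
\end{equation}

\medskip\noindent\underline{\emph{Step 5: truncation.}} Fix $\ell$, and let $\Pi$ be the projection of $\R^J$ onto the span of the $v_i$ with $i>\ell$. Put $H=\Psi_0^*\Psi_0=\wh W^{1/2}G\wh W^{1/2}$ and $\wh H=\wh W^{1/2}\wh G\wh W^{1/2}$. By \eqref{eq:spec} and \eqref{eq:W}, $H\preceq(1+2\gamma)\wh H+t$ and $\wh H\preceq(1+\gamma)H+t$. Hence
\[
\lambda_i(\Pi H\Pi)\le(1+2\gamma)\lambda_{\ell+i}(\wh H)+t\le(1+4\gamma)\lambda_{\ell+i}(H)+3t .
\]
Also $\lambda_i(\Pi H\Pi)\le\lambda_i(H)\le4\lambda_i(G)$. So the term $3t$ can be replaced by $4(t\wedge\lambda_i(G))$, and $\sum_i(t\wedge\lambda_i(G))^2\le2t^2\nu\le2Z$.

Let $\tau_p(B)$ be the distance in $\|\cdot\|_p$ from $B$ to the operators of rank at most $\ell$. It is $1$-Lipschitz, and it equals the $\ell_p$-norm of the singular values of $B$ after the $\ell$-th. The preceding bounds give
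\[
\|\Psi_0\Pi\|_4^2=\|\Pi H\Pi\|_2\le(1+4\gamma)\tau_4(\Psi_0)^2+6Z^{1/2}.
\]
Moreover $\|\Psi-\Psi_0\|_4\le Z^{1/4}$ and $\tau_4(\Psi)^2=\tau_2(\Psi\Psi^*)\le\tau_2(T)+Z^{1/2}$. Therefore
\[
\|T-\Psi(1-\Pi)\Psi^*\|_2^{1/2}\le Z^{1/4}+\|\Psi\Pi\|_4\le(1+2\gamma)\tau_2(T)^{1/2}+CZ^{1/4}.
\]
We raise this to the fourth power, using $(x+y)^4\le(1+\gamma)^3x^4+(1+1/\gamma)^3y^4$. By \eqref{eq:flat} and $R_{\Sigma,\ell}=4\tau_2(T)^2$, on $\mathcal E$ and for all $\ell$,
\begin{equation}\label{eq:final}
\cR(\wh\psi_1,\dots,\wh\psi_\ell)\le(1+C_1\gamma)R_{\Sigma,\ell}+C\gamma^{-3}Z,
\end{equation}
where $C_1\ge10$ is an absolute constant.

\medskip\noindent\underline{\emph{Step 6: conclusion.}} The real algorithm always has $p_j\ge\rho_j\ge t$, so each of its samples has total weight at most $1/t$. Comparing with $\beta=0$ in \eqref{eq:ridge} gives $\|\beta_j\|\le1/t$. So its output is either zero or satisfies $\|\Psi\|_2^2\le4KL^2t^{-4}$. The complement of $\mathcal E$ therefore contributes a negligible amount to the expectation, at most $t^2\le\ve_L$. By \eqref{eq:Z} and \eqref{eq:final}, for an absolute constant $C_2$,
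\[
\E\sup_\ell\big[\cR(\wh\psi_1,\dots,\wh\psi_\ell)-(1+C_1\gamma)R_{\Sigma,\ell}\big]\le(QL/\gamma)^{C_2}\ve_L .
\]
Take $\gamma=\eta/C_1$, and let $L\ge1$ be the least integer for which the right side is at most $\ve$. Since $\ve_L\le2^{-L}$, we have $L\le C\log(Q/(\eta\ve))$. Since $\ve_L\ge\ve_{L-1}/4$, we have $\ve\lessapprox\ve_L$. The bounds on $n$, $m$, $N$ and the arithmetic now follow from \eqref{eq:doubling}.\qed

\subsection{Proof of Proposition~\ref{pro:flat}}\label{sec:pf-flat}
\underline{\emph{The family.}} Let $\mathcal X=\{0,\pm e_1,\dots,\pm e_r\}\subset\R^r$. Let $\Pb$ give mass $\rho/(2r)$ to each nonzero point and mass $1-\rho$ to the origin. Put
\[
\vp(x,\theta)=\sin\langle x,\theta\rangle,\qquad\Lambda=N(0,\Omega),
\]
where $\Omega$ ranges over the symmetric matrices with unit diagonal and $\|\Omega-1\|\le\frac12$. Every feature has $\Pb$-mean zero. Let $\bK$ be the matrix with entries $\bK_{ab}=\E\sin\theta_a\sin\theta_b=e^{-1}\sinh\Omega_{ab}$. The nonzero eigenvalues of $\Sigma$ are those of $(\rho/r)\bK$. We have $\tr\bK\le r$, and the Gaussian Poincar\'e inequality gives $\|\bK\|\le\|\Omega\|\le\frac32$. This proves the claims about the spectrum.

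Let $f_j=(\sin\theta_{ja})_{a\le r}$ and $B_{jk}=\sum_{i\le\ell}b_{ij}b_{ik}$. The matrix $B$ is positive semidefinite of rank at most $\ell$, and
\begin{equation}\label{eq:Khat}
\cR(\wh\psi_1,\dots,\wh\psi_\ell)=\frac{\rho^2}{r^2}\|\wh\bK-\bK\|_2^2,\qquad\wh\bK=\sum_{j,k\le m}B_{jk}f_jf_k^\top .
\end{equation}
We fix the data points and the internal randomness of the algorithm. We may assume that the algorithm knows the data points, that each query reveals a coordinate $\theta_{ja}$ itself, and that no query is repeated. We may then replace $N$ by $N\wedge rm$. Note that $\wh\bK$ depends on coordinates that were never revealed, so it is not enough to bound the information in the revealed ones.

\medskip\noindent\underline{\emph{The prior.}} Let $h=(\Omega_{ab})_{a<b}$, and let $\mu_0$ be the law under which these entries are i.i.d.\ $N(0,\sigma^2)$. Under $\mu_0$ the standard bound $\E\|\Omega-1\|\le C\sigma\sqrt r$ holds. So we can take $\sigma^2=c/r$ such that $\|\Omega-1\|\le\frac14$ with probability at least $\frac12$. Put $\chi(h)=1\wedge(2-4\|\Omega-1\|)_+$, and draw $h$ from the prior proportional to $\chi^2\,d\mu_0$. Its Lebesgue density is Lipschitz and vanishes outside the family. Let $S^{\rm pr}$ be the gradient of its logarithm. Since $\chi$ is $4\sqrt2$-Lipschitz,
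\begin{equation}\label{eq:prior}
\E\|S^{\rm pr}\|^2\le2\int\|2\nabla\chi-\chi h/\sigma^2\|^2\,d\mu_0\le Cr^3 .
\end{equation}
From now on $\E$ includes the prior. Put $\mathsf e^2=\E\|\wh\bK-\bK\|_2^2$, which we may assume to be finite. The derivative with respect to $h_{ab}$ of the log-likelihood of $\theta_1,\dots,\theta_m$ is the $(a,b)$ entry of
\[
S=\sum_{j\le m}\big(\Omega^{-1}\theta_j\theta_j^\top\Omega^{-1}-\Omega^{-1}\big).
\]
For fixed $\theta_1,\dots,\theta_m$, the matrix $\wh\bK$ does not depend on $h$. Integration by parts in $h_{ab}$ therefore gives, for $a<b$,
\begin{equation}\label{eq:ibp}
\E\big[(\wh\bK-\bK)_{ab}(S^{\rm pr}_{ab}+S_{ab})\big]=\E\,\frac{\partial\bK_{ab}}{\partial h_{ab}}\ge e^{-1}.
\end{equation}

\noindent\underline{\emph{Splitting the score.}} Let $O_j$ be the set of revealed coordinates of $\theta_j$, let $U_j$ be its complement, and let $u_j=|U_j|$. Let $P_j$ be $(\Omega_{O_jO_j})^{-1}$, padded with zeros to an $r\times r$ matrix. Write $\E'$ for the expectation given $\Omega$ and the record of queries and answers. Each query depends only on earlier answers. So under $\E'$ the $\theta_j$ are independent Gaussian vectors, with means $\Omega P_j\theta_j$ and covariances $V_j=\Omega-\Omega P_j\Omega$. The matrix $V_j$ vanishes outside $U_j\times U_j$. On that block it equals $((\Omega^{-1})_{U_jU_j})^{-1}$, whose spectrum lies in $[\frac12,\frac32]$.

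Put $\nu_j=P_j\theta_j$ and $\zeta_j=\Omega^{-1}\theta_j-\nu_j$. Then $\E'\zeta_j=0$ and $\E'\zeta_j\zeta_j^\top=\Omega^{-1}-P_j$. Hence $S=S^0+S^1+S^2$, where
\[
S^0=\sum_j(\nu_j\nu_j^\top-P_j),\qquad S^1=\sum_j(\nu_j\zeta_j^\top+\zeta_j\nu_j^\top),\qquad S^2=\sum_j(\zeta_j\zeta_j^\top-\E'\zeta_j\zeta_j^\top).
\]
To bound $S^0$, follow these quantities while the algorithm runs. When $\theta_{ja}$ is about to be revealed, put $v=(e_a-P_j\Omega e_a)/(V_j)_{aa}^{1/2}$ and $y=\langle v,\theta_j\rangle$. Given $\Omega$ and the past, $y$ is standard normal. The query adds $vv^\top$ to $P_j$ and $yv$ to $\nu_j$. Moreover $v^\top\Omega v=1$ and $v^\top\Omega\nu_j=0$. So $\|v\|^2\le2$, and $\|\nu_j\|^2$ never exceeds twice the sum of $y^2$ over the queries to $\theta_j$. The query changes $S^0$ by
\[
y(\nu_jv^\top+v\nu_j^\top)+(y^2-1)vv^\top .
\]
This is a martingale difference whose conditional second moment is at most $8\|\nu_j\|^2+8$. Each $\theta_j$ receives at most $r$ queries, and the sum of all the $y^2$ has mean at most $N$. Using also $\E'\|\zeta_j\|^2\le2r$ and the conditional independence of the $\zeta_j$, we get
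\begin{equation}\label{eq:S01}
\E\|S^0\|_2^2\le16rN+8N,\qquad\E\|S^1\|_2^2\le8r\,\E\sum_j\|\nu_j\|^2\le16rN .
\end{equation}

\noindent\underline{\emph{The term $S^2$.}} The norm of $S^2$ grows with $m$, so here we use the rank of $B$. Put $\tilde f_j=f_j-\E'f_j$ and $w_j=\sum_kB_{jk}\E'f_k$, and let $w_j^O$ be the restriction of $w_j$ to $O_j$. Then
\begin{gather*}
\wh\bK-\E'\wh\bK=\sum_jH_j+\sum_{j<k}B_{jk}\big(\tilde f_j\tilde f_k^\top+\tilde f_k\tilde f_j^\top\big),\\
H_j=\tilde f_jw_j^\top+w_j\tilde f_j^\top+B_{jj}\big(\tilde f_j\tilde f_j^\top-\E'\tilde f_j\tilde f_j^\top\big),
\end{gather*}
and the summands in the first line are orthogonal under $\E'$. Up to an additive constant, the entry $(H_j)_{ab}$ equals
\begin{itemize}
\item $0$, if $a,b\in O_j$;
\item $w_{jb}\sin\theta_{ja}$, if $a\in U_j$ and $b\in O_j$;
\item $B_{jj}\sin\theta_{ja}\sin\theta_{jb}$ plus a linear combination of $\sin\theta_{ja}$ and $\sin\theta_{jb}$, if $a,b\in U_j$.
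\end{itemize}
Consider a Gaussian law in dimension one or two whose covariance has spectrum in $[\frac12,\frac32]$. Whatever its mean, its reduction modulo $2\pi$ dominates an absolute constant times the uniform law. So the variance of a periodic function under it is at least $c$ times its variance under the uniform law. Under the uniform law, $\sin\theta_a\sin\theta_b$ has variance at least $\frac18$ and is uncorrelated with $\sin\theta_a$ and $\sin\theta_b$, also when $a=b$. It follows that
\[
\E'\|H_j\|_2^2\ge c\big(u_j\|w_j^O\|^2+u_j^2B_{jj}^2\big),\qquad
\E'\|\tilde f_j\tilde f_k^\top+\tilde f_k\tilde f_j^\top\|_2^2\ge2\,\E'\|\tilde f_j\|^2\,\E'\|\tilde f_k\|^2\ge c\,u_ju_k .
\]
The matrix $(\sqrt{u_ju_k}\,B_{jk})_{j,k}$ has rank at most $\ell$, so its squared trace is at most $\ell$ times its squared Hilbert--Schmidt norm. Therefore
\begin{equation}\label{eq:var}
\E'\|\wh\bK-\bK\|_2^2\ge c\sum_ju_j\|w_j^O\|^2+\frac c\ell\Big(\sum_ju_jB_{jj}\Big)^2 .
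\end{equation}
By conditional independence, the $j$-th summand of $S^2$ is correlated only with $H_j$. Let $M=\Omega^{-1}V_j$ be the conditional cross-covariance of $\zeta_j$ and $\theta_j$, and put $\mathsf D_{ja}=\sum_{a'}M_{aa'}\,\partial/\partial\theta_{ja'}$. Gaussian integration by parts, applied twice, gives
\[
\E'\big[(\wh\bK-\bK)_{ab}S^2_{ab}\big]=\sum_j\E'\big[\mathsf D_{ja}\mathsf D_{jb}(H_j)_{ab}\big].
\]
We have $\|M\|\le3$, and $\mathsf D_{ja}=\partial/\partial\theta_{ja}$ for $a\in U_j$. For distinct $a,b\in U_j$, the integrand on the right is $B_{jj}\cos\theta_{ja}\cos\theta_{jb}$. For $a\in U_j$ and $b\in O_j$, it is $-w_{jb}M_{ba}\sin\theta_{ja}$. Summing over pairs,
\[
\sum_{a<b}\E'\big[(\wh\bK-\bK)_{ab}S^2_{ab}\big]\le r\sum_ju_jB_{jj}+3\sum_j\sqrt{u_j}\,\|w_j^O\| .
\]
At most $N$ of the sets $O_j$ are nonempty. By the Cauchy--Schwarz inequality and \eqref{eq:var}, the two terms on the right have expectations at most $Cr\sqrt\ell\,\mathsf e$ and $C\sqrt N\,\mathsf e$.

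\medskip\noindent\emph{(i)} Sum \eqref{eq:ibp} over $a<b$, and treat $S^{\rm pr}$, $S^0$ and $S^1$ by the Cauchy--Schwarz inequality with \eqref{eq:prior} and \eqref{eq:S01}. This gives
\[
r^2\le C\,\mathsf e\,\big(r^{3/2}+\sqrt{rN}+r\sqrt\ell\big),\qquad\text{so that}\qquad\mathsf e^2\ge\frac{c\,r^2}{r+\ell+N/r}.
\]
The claim follows from \eqref{eq:Khat} after averaging over the data points and the internal randomness.

\medskip\noindent\emph{(ii)} By Markov's inequality, with probability at least $\frac12$ at most $r/2$ of the data points are nonzero. Fix such data. Then a set $U$ of at least $r/2\ge2$ coordinates cannot be queried in any $\theta_j$. Sum \eqref{eq:ibp} only over the pairs $a<b$ in $U$. For these pairs $S^0_{ab}=S^1_{ab}=0$, because $\nu_j$ and $P_j$ are supported on $O_j$. Only the terms with $B_{jj}$ remain in the contribution of $S^2$. So $r^2\le C\,\mathsf e\,(r^{3/2}+r\sqrt\ell)$, and we conclude as in (i).\qed

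\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
Let $a_0=8/c_1$ and $\ve\le1/a_0$. Choose $s\in[t_{a_0\ve},1]$ that attains the maximum in $\Cx(a_0\ve)$. Put $\rho=s\,d(s)$ and $r=\ell=\lfloor2d(s)\rfloor\ge2$. A problem in $\mathcal G(r,\rho)$ has $R_{\Sigma,\ell}=0$. It belongs to $\mathcal F(d,2)$, because $\cN_\Sigma(u)\le r\le2d(u)$ for $u\le s$, and $\cN_\Sigma(u)\le\rho/u\le d(u)$ for $u\ge s$.

Proposition~\ref{pro:flat}(i) now gives $2r+N/r\ge c_1\rho^2/\ve$. Since $s^2d(s)\ge a_0\ve$, the right side is at least $8d(s)\ge4r$. Hence, by \eqref{eq:doubling},
\[
N\ge\frac{c_1r\rho^2}{2\ve}\ge\frac{c_1s^2d(s)^3}{2\ve}=4\,\Cx(a_0\ve)\ge4a_0^{-2}\,\Cx(\ve),
\]
which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{sec:pf-poly}
\emph{(i)} We have $\cN_\Sigma(s)\le\int_0^\infty\overline A/(\overline A+sx^\alpha)\,dx\lesssim s^{-1/\alpha}$. So $\mathcal P\subset\mathcal F(d,Q)$ for $d(s)=s^{-1/\alpha}$ and a constant $Q$. For this profile $t_\ve=\ve^{\alpha/(2\alpha-1)}$ and $s^2d(s)^3=s^{2-3/\alpha}$, so that
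\[
\Cx(\ve)=\ve^{-1}\vee\ve^{-2/(2\alpha-1)} .
\]
Apply Theorem~\ref{thm:upper} with $\eta=1/\log\ell$ and $\ve=\ell^{1-2\alpha}/\log\ell$, and note that $R_{\Sigma,\ell}\gtrsim\ell^{1-2\alpha}$ on $\mathcal P$.

\medskip\noindent\emph{(ii)} Let $b=1\wedge2^{-\alpha}\overline A$, $r\ge2$ and $\rho=b\,r^{1-\alpha}$. We first embed $\mathcal G(r,\rho)$ in $\mathcal P$. Take an auxiliary problem in which $x$ is uniform on $[0,2\pi)$ and the feature is $\sqrt b\cos(ix)$ with probability $i^{-\alpha}/\zeta(\alpha)$, where $\zeta(\alpha)=\sum_{i\ge1}i^{-\alpha}$. Combine it with a member of $\mathcal G(r,\rho)$ as follows. The data space is the disjoint union of the two spaces, each with mass $\frac12$. A feature is a pair of independent features, one for each part.

Features have mean zero on each part. The kernel vanishes between the parts, since $\int\sin\langle x,\theta\rangle\,d\Lambda(\theta)=0$. So the spectrum merges at most $r$ eigenvalues of size at most $b\,r^{-\alpha}$ with the sequence $b\,i^{-\alpha}/(4\zeta(\alpha))$. Therefore
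\[
b\,i^{-\alpha}/(4\zeta(\alpha))\le\lambda_i\le2^\alpha b\,i^{-\alpha},
\]
and the combined problem lies in $\mathcal P$ if $\underline A\le b/(4\zeta(\alpha))$.

An algorithm for the combined problem can be run on the member of $\mathcal G(r,\rho)$ by simulating the auxiliary part. This does not increase $n$, $m$ or $N$, and it multiplies the error by at most $4$. With $c_2=c_1b^2/(4a)$, Proposition~\ref{pro:flat}(i) gives
\begin{equation}\label{eq:polylow}
r+\ell+\big(m\wedge\tfrac Nr\big)\ge c_2\,\ell^{2\alpha-1}r^{2-2\alpha}\qquad\text{for all }r\ge2 .
\end{equation}
Since $2\alpha-1>1$, the choice $r=2$ shows that $m\wedge N\gtrsim\ell^{2\alpha-1}$.

Next fix $\epsilon\in(0,1]$ with $c_2\epsilon^{2-2\alpha}\ge3$, and take $r=\lfloor\epsilon\ell\rfloor$. The right side of \eqref{eq:polylow} is then at least $3\ell$, so $N\ge r\ell\gtrsim\ell^2$. Finally, if $n\le r/(4\rho)$ for this $r$, then Proposition~\ref{pro:flat}(ii) would give $r+\ell\ge3\ell$, which is false. Hence $n>r^\alpha/(4b)\gtrsim\ell^\alpha$.\qed

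\appendix
\numberwithin{equation}{section}
\section{Additional Results}\label{app:exp}
\begin{appxcor}[Exponential decay of eigenvalues]\label{cor:exp}
Let $\tau,\overline B>0$, and consider the problems with $\lambda_i\le\overline Be^{-\tau i}$ for all $i$. As $\ell\to\infty$, ML-KPCA attains $\E\,\cR(\wh\psi_1,\dots,\wh\psi_\ell)\le R_{\Sigma,\ell}+o(e^{-2\tau\ell})$ on this class with $N\lesssim\ell^Ce^{2\tau\ell}$. Every algorithm whose expected error is $O(e^{-2\tau\ell})$ uniformly on the class has $N\gtrsim e^{2\tau\ell}$.
\end{appxcor}
\begin{proof}
The class is contained in $\mathcal F(d,Q)$ for $d(s)=1+\log(1/s)$ and a constant $Q$. For this profile $s^2d(s)^3\le2$, so $\Cx(\ve)\le2/\ve$. Apply Theorem~\ref{thm:upper} with $\eta=1/\ell$ and $\ve=e^{-2\tau\ell}/\ell$. For the lower bound, apply Proposition~\ref{pro:flat}(i) with $r=2$ and $\rho=1\wedge\overline Be^{-2\tau}$.
\end{proof}

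\section{Technical Results}
We use the notation of Section~\ref{sec:ml} and of the preliminaries in Section~\ref{sec:pf-upper}. For a row $z$, define the ridge coefficient and the ridge residual
\[
h_{j,z}=(T+s_j)^{-1}Ag_z,\qquad e_j(z,\theta)=g(z,\theta)-\langle h_{j,z},g_\theta\rangle .
\]
Then $h_{j,z}=A(A^*A+s_j)^{-1}g_z$ and $e_j(z,\cdot)=s_j(A^*A+s_j)^{-1}g_z$ in $L^2(\Lambda)$. It follows that
\begin{equation}\label{eq:pyth}
\|e_j(z,\cdot)\|^2+s_j\|h_{j,z}\|^2=\delta_j(z).
\end{equation}
The residual need not be bounded by a constant. The first lemma shows that it can be large only where rows and columns are sampled with high probability.

\begin{appxlem}\label{lem:point}
For all $z$, $\theta$ and $j\in[L]$, we have $e_j(z,\theta)^2\le9L^2n_j\,\pi_j(z)\,\pi_j(\theta)$.
\end{appxlem}
\begin{proof}
Put $\kappa=n_j\pi_j(z)\pi_j(\theta)$. By \eqref{eq:pi}, $\kappa\ge\Gamma_j\ge1$. Since $\|(T+1)^{-1}A\|\le1$, we have $|e_0(z,\theta)|\le2$. For $1\le i\le j$, the resolvent identity gives
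\[
e_{i-1}(z,\theta)-e_i(z,\theta)=s_i\big\langle(T+2s_i)^{-1}A\,(A^*A+s_i)^{-1/2}g_z,\ (T+s_i)^{-1/2}g_\theta\big\rangle .
\]
Here $\|(T+2s_i)^{-1}A\|\le s_i^{-1/2}$. Also $\delta_i\le\rho_i\pi_j/\rho_j$ and $\rho_i^2/s_i\le\Gamma_j$. Therefore
\[
\big(e_{i-1}(z,\theta)-e_i(z,\theta)\big)^2\le\frac{\delta_i(z)\delta_i(\theta)}{s_i}\le\frac{\rho_i^2}{s_i\rho_j^2}\,\pi_j(z)\pi_j(\theta)\le\kappa .
\]
Summing over $i$ gives $|e_j(z,\theta)|\le(j+2)\sqrt\kappa\le3L\sqrt\kappa$.
\end{proof}

\begin{appxlem}\label{lem:sample}
Let $\xi$ be a measurable map from the rows or the columns into a separable Hilbert space. Suppose that $D=\int\xi\otimes\xi$ satisfies $\|D\|\le1$, and that $\|\xi\|^2\le b\,p$ everywhere. If $S$ is a $(p,M)$-sample and $0<x\le1$, then
\[
\Pr\big\{\|\wh\E_S\,\xi\otimes\xi-D\|>x\big\}\le8(1+b)\exp\big(-x^2M/(5b)\big).
\]
\end{appxlem}
\begin{proof}
We may assume that $M$ is an integer. We may also assume that the space is finite dimensional, by projecting $\xi$ onto an increasing sequence of subspaces with dense union. Then $\wh\E_S\,\xi\otimes\xi-D$ is a sum of $M$ independent centered matrices of norm at most $b/M$. Their total variance is dominated by $\mathsf V=(b/M)(D+e\otimes e)$, where $e$ is any unit vector. We have $b/M\le\|\mathsf V\|\le2b/M$ and $\tr\mathsf V/\|\mathsf V\|\le1+b$. Apply Theorem~\ref{thm:tropp} to the sum and to its negative. If $x$ is below the threshold in that theorem, then $x^2M/b\le4$ and the claim is trivial.
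\end{proof}

The next lemma says that a ridge fit computed from a small submatrix behaves like the population fit. It also holds with rows and columns exchanged, since all the definitions are symmetric.

\begin{appxlem}\label{lem:cross}
Let $1\le i\le j\le L$. Let $I$ be a $(p,Kn_i)$-sample of rows with $p\ge\pi_i$, and let $J$ be an independent $(p',Kn_j)$-sample of columns with $p'\ge\pi_j$. Put $\Phi=\Phi_J$ and $G=\Phi^*\Phi$, and define $\wh G$ by $\beta^\top\wh G\beta=\|\Phi\beta\|_I^2$. Put $\wh\beta=\beta_{I,J,s_i}$ and $\xi(\theta)=\big(s_i^{-1/2}(g_\theta-\Phi\wh\beta(\theta)),\ \wh\beta(\theta)\big)$. For each fixed $\theta_0$, the following hold outside a negligible event:\vspace{1mm}

\noindent(i) $\Phi\Phi^*+s_j\approx_\gamma T+s_j$ and $\wh G+s_i\approx_\gamma G+s_i$;\vspace{1mm}

\noindent(ii) $|\wh\delta_{I,J,s_i}(\theta_0)-\delta_i(\theta_0)|\le\pi_i(\theta_0)/2$ and $\|\xi(\theta_0)\|^2\le2\pi_i(\theta_0)/s_i$;\vspace{1mm}

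\noindent(iii) $\|\int\xi\otimes\xi\,d\Lambda\|\le2$.
\end{appxlem}
\begin{proof}
Write $s=s_i$. Apply Lemma~\ref{lem:sample} to $J$ and $(T+s_j)^{-1/2}g_\theta$, with $b=1/s_j\le n_j$. This proves the first claim of (i), which also implies $\Phi\Phi^*+s\approx_\gamma T+s$.

\emph{A norm comparison.} For $(\beta,v,a)\in\R^J\times L^2(\Lambda)\times\R$, put
\[
f=\Phi\beta+Av+a\,g_{\theta_0},\qquad\mathsf q(\beta,v,a)=\|f\|^2+s\|\beta\|^2+s\|v\|^2+\pi_i(\theta_0)a^2 .
\]
We claim that, outside a negligible event,
\begin{equation}\label{eq:embed}
\big|\,\|f\|_I^2-\|f\|^2\big|\le\gamma\,\mathsf q(\beta,v,a)\qquad\text{for all }(\beta,v,a).
\end{equation}
For a fixed row $z$, consider the scalar function $e_i(z,\cdot)/\sqrt{\pi_i(z)}$. By \eqref{eq:pyth} its second moment is at most $1$. By Lemma~\ref{lem:point} and \eqref{eq:pi}, its square is at most $9L^2n_i\pi_i\le9L^2n_jp'$. Lemma~\ref{lem:sample} shows that
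\[
\|e_i(z,\cdot)\|_J^2\le2\pi_i(z)
\]
outside a negligible event. By $(\star)$, we may condition on a sample $J$ for which the set $\mathcal Z$ of rows that violate this bound has negligible measure.

The form $\mathsf q$ is a squared Hilbert norm on the space of triples $(\beta,v,a)$. Let $\mathsf v(z)$ be the vector that represents the functional $(\beta,v,a)\mapsto f(z)$. Since $\|f\|^2\le\mathsf q$, we have $\int\mathsf v\otimes\mathsf v\preceq1$. The definition of $e_i$ gives
\[
f(z)=\langle h_{i,z},f\rangle+\sum_{\theta\in J}\sqrt{\omega_\theta}\,\beta_\theta\,e_i(z,\theta)+\langle e_i(z,\cdot),v\rangle+a\,e_i(z,\theta_0).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:pyth},
\[
\|\mathsf v(z)\|^2\le\frac{\delta_i(z)+\|e_i(z,\cdot)\|_J^2}{s}+\frac{e_i(z,\theta_0)^2}{\pi_i(\theta_0)} .
\]
For $z\notin\mathcal Z$ this is at most $12L^2n_i\pi_i(z)$, by Lemma~\ref{lem:point} and $1/s\le n_i$. For $z\in\mathcal Z$ it is at most $19L^2t^{-4}$, because $J$ has total weight at most $1/t$. Apply Lemma~\ref{lem:sample} to $I$ and $\mathsf v\mathbf 1_{\mathcal Z^c}$, with $b=12L^2n_i$ and $x=\gamma/2$. The event that some candidate for $I$ falls in $\mathcal Z$ is negligible. The norm of $\int_{\mathcal Z}\mathsf v\otimes\mathsf v$ is negligible too, and hence at most $\gamma/2$. This proves \eqref{eq:embed}. The case $v=0$, $a=0$ is the second claim of (i).

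\emph{Proof of (ii).} Write $\delta=\delta_i(\theta_0)$ and $\pi=\pi_i(\theta_0)\ge\delta$. Let $E(\beta)=\|g_{\theta_0}-\Phi\beta\|^2+s\|\beta\|^2$, and let $E_I(\beta)$ be the objective in \eqref{eq:ridge}. By \eqref{eq:embed}, $|E_I-E|\le\gamma(E+\pi)$. Moreover
\[
\min E=s\langle g_{\theta_0},(\Phi\Phi^*+s)^{-1}g_{\theta_0}\rangle\in\Big[\frac\delta{1+\gamma},\ \frac\delta{1-\gamma}\Big].
\]
Since $\gamma\le\frac1{10}$, it follows that $\frac9{11}\delta-\frac\pi{10}\le\min E_I\le\frac{11}9\delta+\frac\pi{10}$. This gives the first claim. The second follows from
\[
s\|\xi(\theta_0)\|^2=E(\wh\beta(\theta_0))\le\frac{\min E_I+\gamma\pi}{1-\gamma}\le2\pi .
\]

\emph{Proof of (iii).} The vector $\wh\beta(\theta)$ is a fixed linear function of the values of $g_\theta$ on $I$. So for $v\in L^2(\Lambda)$, the vector $\int\wh\beta\,v\,d\Lambda$ minimizes $\|Av-\Phi\beta\|_I^2+s\|\beta\|^2$. The minimum of $\|Av-\Phi\beta\|^2+s\|\beta\|^2$ is $s\langle Av,(\Phi\Phi^*+s)^{-1}Av\rangle\le s\|v\|^2/(1-\gamma)$. Repeat the upper bounds in the proof of (ii), with $Av$ in place of $g_{\theta_0}$ and with $s\|v\|^2$ in place of both $\delta$ and $\pi$. This gives $s\|\int\xi\,v\,d\Lambda\|^2\le2s\|v\|^2$ for all $v$, which is (iii).
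\end{proof}

\section{Supplementary Results}
The proof of Lemma~\ref{lem:sample} uses the matrix Bernstein inequality with intrinsic dimension.
\begin{appxthm}[{\citealp[Theorem 7.7.1]{Tro15}}]\label{thm:tropp}
Let $Y_1,\dots,Y_M$ be independent random symmetric matrices of the same size, with $\E Y_k=0$ and $\lambda_{\max}(Y_k)\le R$. Suppose that $\sum_k\E Y_k^2\preceq\mathsf V\ne0$. Then for $x\ge\|\mathsf V\|^{1/2}+R/3$,
\[
\Pr\Big\{\lambda_{\max}\Big(\sum_kY_k\Big)\ge x\Big\}\le\frac{4\tr\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{x^2/2}{\|\mathsf V\|+Rx/3}\Big).
\]
\end{appxthm}
\end{document}
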